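# Prunings of Single-Linkage Trees Generalize in Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

*Hierarchical Active Transfer Learning* (HATL) labels a pool of source and target points by pruning a cluster tree built on that pool. Its analysis extends these labels to new points by the nearest neighbor rule. We ask whether a small pruning that labels the pool well must also label new points well, and find that this depends on the linkage. For single linkage, we prove that the true and imputation errors of all prunings with $k$ clusters differ by $O(\sqrt{k/n})$, where $n$ is the number of target points. The rate is optimal, holds in every metric space, and does not depend on the source data. For complete, average and Ward linkage, two pure clusters can have true error tending to 1. For arbitrary trees, we give a bound that also counts the nearest neighbor pairs separated by the labeling, and we show that its rate is sharp.

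## 1 Introduction

When labels are expensive, a learner can cluster its data, query a few points in each cluster, and impute the rest. Dasgupta and Hsu [9] gave this strategy a guarantee, and Kale et al. [14] extended it to transfer learning by building one tree on the source and target data together. Their guarantees concern the *label imputation error*, which is measured on the clustered pool.

To pass from the pool to the population, [14] associates with each labeled pruning $P$ the one nearest neighbor (1NN) classifier $h_P$ on the relabeled pool. Its Lemma 4.2 then applies a VC bound to this finite class. The full class shatters the pool, so the bound is informative only if the size of $P$ is restricted. There are at most $8^k$ labeled prunings with at most $k$ clusters. However, they are built from the very points on which they are evaluated, and each depends on all of them. As the pool varies, two-cluster prunings have infinite VC dimension even for single linkage in the plane, since two disjoint curves can be drawn through any two disjoint finite sets.

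We therefore ask: *for which cluster trees does the size of a pruning control the generalization of $h_P$?* We show that single-linkage prunings of size $k$ obey the usual bounds for a fixed class of VC dimension $k$, with no assumption on dimension, density, margin or domain similarity. Three other standard linkages admit no bound in terms of $k$ and $n$ alone.

Section 2 discusses earlier work, and Section 3 sets up our framework. Section 4 proves the main theorem. Section 5 treats other trees, and Section 6 concludes.

## 2 Related Work

Statistical work on single linkage has mostly asked whether it recovers a population clustering. [13] shows that it is not consistent for density clusters beyond one dimension, and [8] analyzes modified procedures for densities in $\mathbb{R}^d$. [6] proves convergence of the dendrogram in compact metric measure spaces. These results depend on the geometry or the distribution. Our question requires no limiting clustering.

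[15] gives an active learner for general metric spaces that outputs a relabeled 1NN classifier. It is the closest predecessor of this work. Its guarantee comes from sample compression and scales with the size of a net of the data, which can be comparable to $n$ even when there are only two clusters. Similarly, [5] obtains uniform convergence for clusterings by restricting them to the Voronoi cells of a few seeds.

[10] proves exponential inequalities for leave-one-out estimates of nearest neighbor error, and [7] studies leave-$p$-out estimates. Both have constants that grow with the dimension. [3] gives a dimension-free bound of width $O(\sqrt{\ln n/n})$ for 1NN. These works treat the classifier built from the observed labels, whereas HATL chooses its labels after seeing the pool.

Our proofs borrow three ideas. Lemma 4.1 is a form of the *statistically equivalent blocks* of Tukey [17] and Fraser [11]. Comparing a cluster with its neighborhood through a fluctuation bound is familiar from percolation [1]. The averaging over seeds in Lemma 4.2 is in the spirit of PAC-Bayesian chaining [2]. To our knowledge, no earlier work bounds the generalization of $h_P$ by the size of the pruning alone.

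## 3 The Framework

**3.1 Notation:** Let $\Omega$ be a measurable space with a symmetric measurable dissimilarity $\rho\ge0$. We never use the triangle inequality. For sets, $\rho$ denotes the minimum over pairs.

The target sample $(X_1,Y_1),\dots,(X_n,Y_n)$ is drawn i.i.d. from a distribution $\mathcal D_{\mathrm T}$ on $\Omega\times\{\pm1\}$. The source data is any finite labeled set, fixed before the target sample is drawn. Together they form the *pool* $V$ of $N$ points.

We assume that, almost surely, the dissimilarities among the source points and finitely many independent target points are positive and distinct. If they are not, give each point an independent uniform mark $u$ and compare pairs lexicographically by $(\rho(x,x'),|u-u'|)$, as in [10]. Our upper bounds use only comparisons, so they apply unchanged.

For a binary cluster tree on $V$, let $X(v)$ be the set of points under node $v$. A *pruning* $P$ is a set of nodes, called clusters, that partition $V$. It comes with a labeling $L:P\to\{\pm1\}$. For $Q\subseteq P$, let $\mathrm{Vor}(Q)$ be the set of $x\in\Omega$ whose nearest pool point lies in a cluster of $Q$. The classifier $h_P$ equals $L(v)$ on $\mathrm{Vor}(\{v\})$.

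Following [14], $\epsilon(P)$ and $\epsilon_{\mathrm T}(P)$ are the fractions of the pool and of the target sample that $L$ mislabels, and $\varepsilon_{\mathrm T}(h_P)$ is the error of $h_P$ under $\mathcal D_{\mathrm T}$. The letter $C$ denotes universal constants.

**3.2 A Brief Review of Single Linkage:** Single linkage repeatedly merges the two clusters with the least $\rho$. Let $\tau_v$ be the value at which $v$ is formed, with $\tau_v=0$ for leaves. Let $r_v=\rho(X(v),V\setminus X(v))$, with $r_{\rm root}=\infty$. Then $X(v)$ is connected by edges of length at most $\tau_v$, and $\tau_v<r_v$. If $v$ has parent $u$, then $r_v=\tau_u$.

A *Prim step* from a set $A\subseteq V$ adds the pool point outside $A$ that is nearest to $A$. Its *length* is $\rho(A,V\setminus A)$. If $A=V$, the step adds nothing and has infinite length. A *run* is a sequence of such steps starting from one point. The facts above give the following standard property [12].

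> **(R)** A run started in $X(v)$ first adds all of $X(v)$, and then takes a step of length $r_v$.

**3.3 Sweeping:** We analyze the pool by revealing it gradually. Some points are *known* and the rest are *hidden*. A *probe* $(A,r)$ consists of a nonempty set $A$ of known points and a radius $r\le\infty$.

- If the hidden point nearest to $A$ is at dissimilarity $d<r$, it is *discovered* and becomes known. The probe *sweeps* the set $\{x:\rho(x,A)<d\}$.
- Otherwise nothing is discovered, and the probe sweeps $\{x:\rho(x,A)<r\}$.

A *procedure* makes a bounded number of probes, each determined by the earlier answers. Its $j$th *layer* is the set of points of $\Omega$ first swept by a probe issued after exactly $j-1$ discoveries.

A Prim step from a known set $A$ takes one probe, with $r$ the dissimilarity from $A$ to the other known pool points. A step of length $d$ sweeps $\{x:\rho(x,A)<d\}$, regardless of which points were known.

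**Discussion.** We will see that a layer has expected mass about $1/n$, however the procedure is steered. By (R), the neighborhood of a cluster can be swept with about one layer per sample point in it. Its mass should therefore match its share of the sample. Two difficulties remain. The clusters are chosen after the sample is seen, and their Voronoi regions extend beyond these neighborhoods.

## 4 Theoretical Analysis

Our main result is the following.

**Theorem 4.1.** *Let $T$ be the single-linkage tree of the pool, and let $0<\delta<1$. With probability at least $1-\delta$, every labeled pruning $P$ of $T$ satisfies*

$$\big|\varepsilon_{\mathrm T}(h_P)-\epsilon_{\mathrm T}(P)\big|\le C\sqrt{D/n}\tag{1}$$

*and*

$$\varepsilon_{\mathrm T}(h_P)\le\epsilon_{\mathrm T}(P)+C\sqrt{\epsilon_{\mathrm T}(P)\,\beta}+C\beta,\tag{2}$$

*where $D=|P|+\ln(1/\delta)$ and $\beta=(D/n)\ln(e+n/D)$.*

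Bound (1) is uniform convergence with no logarithmic loss. Bound (2) gives a faster rate for nearly pure prunings. Both hold for all prunings at once, so they cover any query strategy and stopping rule. The source points shape both the tree and the classifier, but neither their number nor their distribution appears.

**4.1 Proof of Theorem 4.1:** We first work without labels. Until the final step, $V$ consists of a fixed finite set $F$ and $n$ *sample points* drawn i.i.d. from a distribution $\mu$. We begin with the masses of the layers.

**Lemma 4.1.** *Suppose a procedure starts with fixed known points and $n'$ hidden points drawn i.i.d. from $\mu$. Let $W$ be the total mass of the layers in a fixed set of at most $\ell$ indices. For $0<\theta\le1/2$,*

$$\mathbb E\,e^{\theta(n'+1)W}\le e^{\ell(\theta+\theta^2)}.$$

*Proof.* Append probes of infinite radius until all points are discovered and all of $\Omega$ is swept. This can only enlarge the layers.

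Condition on the history up to discovery $j-1$, and let $U$ be the set swept so far. Inductively, the remaining hidden points are i.i.d. from $\mu(\cdot\mid U^c)$. The probes $(A_1,r_1),(A_2,r_2),\dots$ that will be made until the next discovery are now determined.

Give $x\notin U$ the score $(i,\rho(x,A_i))$, where $i$ is the first index with $\rho(x,A_i)<r_i$. Order scores lexicographically. Their distribution has no atoms, because there are no ties. The next discovery is the hidden point of least score, and layer $j$ consists of the points of $U^c$ with a smaller score. Hence its mass, divided by $\mu(U^c)$, is distributed as the minimum of $n'-j+1$ independent uniform variables. The other hidden points are i.i.d. on the unswept set, which continues the induction.

The layer masses are therefore distributed as the spacings of $n'$ uniform points. A sum of $\ell\le n'+1$ spacings has the law of $\Gamma_\ell/\Gamma_{n'+1}$, where the $\Gamma_i$ are partial sums of independent standard exponentials. This ratio is independent of $\Gamma_{n'+1}$, so $n'+1$ times the ratio is a conditional expectation of $\Gamma_\ell$. Jensen's inequality bounds the desired expectation by $(1-\theta)^{-\ell}\le e^{\ell(\theta+\theta^2)}$. ∎

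Let $n(v)$ be the number of sample points under $v$, and let $n(Q)=\sum_{v\in Q}n(v)$. Call $v$ *live* if $n(v)\ge1$, and *dead* otherwise.

**Definition 4.1.** *The halo and the moat of a node $v$ are*

$$B_v=\{x:\rho(x,X(v))<r_v\},\qquad M_v=\{x\in B_v:\rho(x,V)\ge\tau_v\}.$$

*The zone $Z_v$ of a dead node $v$ is the set of $x\in B_v$ whose nearest point in $F$ belongs to $X(v)$.*

Let $B(Q)$ be the union of the halos of the live clusters in $Q$. Let $M(P)$ be the union of the moats of the live nodes strictly above $P$. Let $Z(P)$ be the union of the zones of the dead nodes in or above $P$. Then

$$\mathrm{Vor}(Q)\subseteq B(Q)\cup M(P)\cup Z(P)\qquad\text{for all }Q\subseteq P.\tag{3}$$

To see this, suppose the nearest pool point of $x$ lies in $w\in Q$. Let $v$ be the lowest node at or above $w$ with $\rho(x,V)<r_v$. If $v$ is dead, then $x\in Z_v$. If $v$ is live and $v=w$, then $x\in B_w$. Otherwise the minimality of $v$ gives $\rho(x,V)\ge\tau_v$, so $x\in M_v$.

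We bound the three sets in turn. Fix an integer $1\le k\le n/2$, and put

$$\bar n=n-k,\qquad\Lambda=k\ln(e+n/k).$$

**Definition 4.2.** *A plan is a vector $c\in\{0,1,2,\dots\}^n$ with at most $k$ nonzero entries and sum $|c|\le n$. Its seeds are the sample points $X_a$ with $c_a>0$. It describes a set of disjoint live clusters if it has one seed in each, no other seeds, and $c_a=n(v)$ for the seed $X_a$ of cluster $v$.*

There are at most $\sum_{s\le k}\binom ns^2\le(en/k)^{2k}\le e^{4\Lambda}$ plans. A procedure associated with a plan will start with $F$ and the seeds known. After conditioning on the seeds, Lemma 4.1 applies with $\bar n$ in place of $n'+1$.

**Lemma 4.2 (halos).** *With probability at least $1-3e^{-k}$, every set $Q$ of at most $k$ disjoint nodes satisfies*

$$\bar n\,\mu(B(Q))\le n(Q)+C\min\big\{\sqrt{nk},\ \sqrt{n(Q)\Lambda}+\Lambda\big\}.$$

*Proof.* We may assume that all nodes of $Q$ are live. Given a plan $c$, make a run from each seed $X_a$ until it has added $c_a$ further sample points, or has taken its infinite step. Let $R(c)$ be the set swept by these runs. If $c$ describes $Q$, then $|c|=n(Q)$, and $B(Q)\subseteq R(c)$ by (R).

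*The second bound.* The set $R(c)$ lies in the first $\ell=|c|+1$ layers. By Lemma 4.1 and Markov's inequality,

$$\bar n\,\mu(R(c))\le\ell+\theta\ell+5\Lambda/\theta$$

except with probability $e^{-5\Lambda}$. Take $\theta=\min\{1/2,\sqrt{\Lambda/\ell}\}$. A union bound over plans gives the claim, with failure probability at most $e^{-\Lambda}\le e^{-k}$.

*The first bound.* Let $J=\lceil\log_2(n/k)\rceil$. For $0\le j\le J$, put $b_j=2^{J-j}$ and $\theta_j=1/(2\sqrt{b_j})$. Write $c^j$ for $c$ with its entries rounded down to multiples of $b_j$, and put $c^{-1}=0$. Let $\mathcal C_j$ be the set of plans whose entries are multiples of $b_j$.

For $c\in\mathcal C_j$, consider the procedure that first performs the runs of $c^{j-1}$ and then extends them to the runs of $c$. Let $W_j(c)$ be the mass of its layers with indices from $|c^{j-1}|-k+1$ to $|c|+1$. The number of these indices is

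$$\ell_j(c)=|c|-|c^{j-1}|+k+1\le3kb_j.$$

By Lemma 4.1, the variable

$$\xi_j(c)=\exp\big(\theta_j\bar nW_j(c)-\ell_j(c)(\theta_j+\theta_j^2)\big)$$

has mean at most 1. Let $s(c)$ be the number of seeds of $c$. Since $n/b_j\le k2^j$,

$$\sum_{c\in\mathcal C_j}b_j^{-s(c)}=\sum_{s\le k}\binom ns\binom{\lfloor n/b_j\rfloor}{s}b_j^{-s}\le\Big(\sum_{s\le k}\frac{(k2^j)^s}{s!}\Big)^2\le e^{2k(j+1)}.$$

Markov's inequality now shows that, with probability at least $1-2e^{-k}$,

$$\sum_{c\in\mathcal C_j}b_j^{-s(c)}\xi_j(c)\le e^{3k(j+1)}\quad\text{for all }j.\tag{4}$$

Fix a sample satisfying (4), and fix $Q$. Let $c$ describe $Q$, with its seeds chosen independently and uniformly from the sample points of their clusters. Write $\mathbb E'$ for expectation over this choice.

In the procedure for $c^j$, each run adds at most one sample point outside its own cluster. The first phase thus makes at least $|c^{j-1}|-k$ discoveries, and the two phases together make at most $|c^j|$. It follows that $\mu(R(c^j)\setminus R(c^{j-1}))\le W_j(c^j)$. Since $c^J=c$,

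$$\mu(B(Q))\le\sum_{j=0}^J\mathbb E'\,W_j(c^j).$$

The plan $c^j$ retains only the seeds of clusters with $n(v)\ge b_j$. It therefore takes each of its possible values with probability at most $b_j^{-s(c^j)}$. By (4), $\mathbb E'\xi_j(c^j)\le e^{3k(j+1)}$. The number $\ell_j(c^j)$ does not depend on the seeds, so Jensen's inequality gives

$$\bar n\,\mathbb E'W_j(c^j)\le(1+\theta_j)\ell_j(c^j)+\frac{3k(j+1)}{\theta_j}\le|c^j|-|c^{j-1}|+10(j+1)k\sqrt{b_j}.$$

Summing over $j$ and using $b_j\le2^{1-j}n/k$ gives $n(Q)+C\sqrt{nk}$. ∎

Moats need a different argument. A sparse cluster may sweep the moat of a dense one a little at a time, spreading it over many layers. We prevent this by exploring the clusters in a suitable order.

**Lemma 4.3 (moats).** *With probability at least $1-e^{-k}$, every pruning with $|P|\le k$ satisfies $\bar n\,\mu(M(P))\le16\Lambda$.*

*Proof.* Given a nonzero plan $c$, keep one list for each seed $X_a$, initially $\{X_a\}$. The list is *finished* once it contains $c_a$ sample points. Repeat the following steps.

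1. For each newly finished list, make an *excursion*: a fresh run from its seed, which stops at its first discovery or after its infinite step.
2. If all lists are finished, stop. Otherwise take a *joint step*, which is a Prim step from the union of the unfinished lists. Put the added point in the unfinished list nearest to it.

So that the procedure is defined for every plan and sample, also stop after $|V|+1$ joint steps or after an infinite joint step. An excursion contributes to only one layer, so the excursions contribute to at most $k$ layers.

Suppose that $c$ describes the live clusters of $P$. An unfinished list inside a cluster $w$ is a proper subset of $X(w)$. Some edge of length at most $\tau_w<r_w$ therefore joins it to the rest of $X(w)$. By induction, each list stays inside its own cluster, and every list finishes and makes its excursion.

Let $v$ be a live node strictly above $P$, and let $x\in M_v$. While some list under $v$ is unfinished, joint steps have length at most $\tau_v$. They cannot sweep $x$, because $\rho(x,V)\ge\tau_v$. When the last list under $v$ finishes, all of $X(v)$ is known. By (R), the excursion of that list takes a step of length $r_v$ from $X(v)$, which sweeps $x$. Thus $x$ is first swept by an excursion, and $M(P)$ lies in at most $k$ layers.

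There are at most $e^{4\Lambda}$ plans and, for each, at most $e^{2\Lambda}$ sets of at most $k$ layers. By Lemma 4.1 with $\theta=1/2$, each such set has mass above $16\Lambda/\bar n$ with probability at most $e^{k-8\Lambda}\le e^{-7\Lambda}$. A union bound completes the proof. ∎

**Lemma 4.4 (zones).** *With probability at least $1-e^{-k}$, every pruning with $|P|\le k$ satisfies $n\,\mu(Z(P))\le C\Lambda$.*

*Proof.* Assume $F\ne\emptyset$, since otherwise no node is dead. Order $F$ so that the nodes of its own single-linkage tree are intervals. This order does not depend on the sample. For dead $v$, the set $X(v)$ is a connected component of the graph on $F$ with edges of length at most $\tau_v$. It is therefore one of these intervals.

Zones increase along a chain of dead nodes. So $Z(P)$ is the union of the zones of at most $k$ disjoint nodes, and it has the form

$$\{x:\rho(x,F)<\phi(\text{nearest point to }x\text{ in }F)\},$$

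where $\phi$ is a step function on $F$ with at most $2k+1$ pieces.

Let $G$ be the largest number of subsets that sets of this form cut out of $2n$ points. Choosing the breaks, and then a threshold in each piece, gives

$$G\le\Big(\frac{en}{k}\Big)^{2k}\Big(1+\frac{2n}{2k+1}\Big)^{2k+1}\le e^{C\Lambda}.$$

The $\epsilon$-net theorem [4] states that, for $\gamma\ge8/n$, the probability that a set in the class has mass above $\gamma$ and misses the sample is at most $2G\,2^{-\gamma n/2}$. The set $Z(P)$ misses the sample, because the halo of a dead node contains no sample point. Take $\gamma$ to be a sufficiently large constant times $\Lambda/n$. ∎

Combine (3) with Lemmas 4.2–4.4, using $n\mu\le\bar n\mu+k$ and $k\le\Lambda\le C\sqrt{nk}$. With probability at least $1-5e^{-k}$, all $Q\subseteq P$ with $|P|\le k$ satisfy

$$n\,\mu(\mathrm{Vor}(Q))\le n(Q)+C\min\big\{\sqrt{nk},\ \sqrt{n(Q)\Lambda}+\Lambda\big\}.\tag{5}$$

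For $k>n/2$, (5) holds trivially. It remains to restore the labels. Since $F$ was arbitrary, we can place in it the target points of one class.

*Proof of Theorem 4.1.* For a label $y$ of probability $p_y>0$, let $\mu_y$ be the conditional distribution of $X$ given $Y=y$. Let $n_y$ be the number of target points with that label.

Condition on all the labels and on the target points with label $-y$, and let $F$ consist of those points and the source points. The remaining $n_y$ points are i.i.d. from $\mu_y$, so (5) applies to them. Also, by the Chernoff bound, with probability at least $1-e^{-k}$,

$$np_y\le n_y+\sqrt{2n_yk}+2k.\tag{6}$$

With probability at least $1-\delta$, these events hold for both labels and all $k\ge k_0=\lceil\ln(24/\delta)\rceil$.

Given $(P,L)$, take $k=\max\{|P|,k_0\}\le5D$. We may assume $k\le n$, as the theorem is otherwise trivial. Put $Q_y=\{v\in P:L(v)\ne y\}$ and $a_y=\mu_y(\mathrm{Vor}(Q_y))$. Let $e_y$ count the target points with label $y$ in $Q_y$. Then

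$$\varepsilon_{\mathrm T}(h_P)=\sum_yp_ya_y,\qquad n\,\epsilon_{\mathrm T}(P)=\sum_ye_y.$$

Multiply (6) by $a_y\le1$, and then apply (5), using $n_y\le n$:

$$np_ya_y\le n_ya_y+\sqrt{2n_ya_yk}+2k\le e_y+C\min\big\{\sqrt{nk},\ \sqrt{e_y\Lambda}+\Lambda\big\}.$$

Here $\Lambda=k\ln(e+n/k)\le5n\beta$. Summing over $y$ proves (2) and one side of (1). Replacing $L$ by $-L$ replaces each error by one minus itself, which proves the other side. ∎

**4.2 Discussion of Theorem 4.1:** The rate $\sqrt{k/n}$ cannot be improved for any $k\le n$. Take $k$ short, widely separated intervals of equal mass, with labels given by fair coins. The occupied intervals form a pruning. Its majority labeling has expected imputation error $1/2-\Omega(\sqrt{k/n})$, while every classifier has true error $1/2$.

Suppose the source is an independent i.i.d. sample, and let $\alpha=n/N$. Applying (1) to each domain, conditionally on the other, gives with probability at least $1-2\delta$

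$$\big|(1-\alpha)\varepsilon_{\mathrm S}(h_P)+\alpha\varepsilon_{\mathrm T}(h_P)-\epsilon(P)\big|\le C\sqrt{D/N},$$

where $\varepsilon_{\mathrm S}$ is the true source error. This is the conclusion sought in Lemma 4.2 of [14], with the pruning size in place of the VC dimension and without the factor $\log N$.

Finally, $\epsilon_{\mathrm T}(P)\le\epsilon(P)/\alpha$. So whenever HATL reaches imputation error $\eta$ on a single-linkage tree, (2) gives $\varepsilon_{\mathrm T}(h_P)\le2\eta/\alpha+C\beta$. A poor source may make a small, pure pruning harder to find, but it does not weaken the generalization bound for the pruning that is found.

## 5 Results for Other Cluster Trees

We now examine what happens without property (R). Our evidence consists of explicit constructions and proofs, and we report no experiments.

**5.1 Complete, average and Ward linkage:** Our counterexample uses a *hub* [16], a point that is the nearest neighbor of many others. It needs no source data.

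**Theorem 5.1.** *For each large $n$ there is a distribution in Euclidean space, with deterministic labels, that has the following property under each of complete, average and Ward linkage. With probability $1-o(1)$, the two children of the root form a labeled pruning with $\epsilon_{\mathrm T}(P)=0$ and $\varepsilon_{\mathrm T}(h_P)=1-o(1)$. This holds however ties are broken.*

*Proof.* Let $e_0,\dots,e_{n^3}$ be orthonormal. Give each of $p=0.9e_0$ and $p'=2e_0$ mass $n^{-1/2}$ and label $-1$. Spread the remaining mass uniformly over $e_1,\dots,e_{n^3}$, with label $+1$.

With probability $1-o(1)$, the positive sample points are distinct, and $p$ and $p'$ each occur $(1+o(1))\sqrt n$ times. All three linkages first merge identical points. For distinct $i,j\ge1$,

$$\|p-p'\|=1.1<\|e_i-p\|=\sqrt{1.81}<\|e_i-e_j\|=\sqrt2<\|e_i-p'\|=\sqrt5.$$

Complete and average linkage next merge the two negative clusters. The linkage value between the result and any positive cluster then exceeds $1.7$. Between positive clusters it is $\sqrt2$. So all positive points merge before the classes meet.

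Ward's cost for merging $A$ and $A'$ is $\frac{|A||A'|}{|A|+|A'|}$ times the squared distance between their means. For two positive clusters it equals 1. For $j$ positive points and $i\ge2$ negative points it is at least $(0.81ij+i)/(i+j)>1$. For the two negative clusters it is $(0.605+o(1))\sqrt n$. So the positive points merge first. Joining them to a negative cluster then costs at least $(0.81-o(1))\sqrt n$, so the negative clusters merge next.

In each case both children of the root are pure. However, every unsampled $e_i$ has nearest neighbor $p$ and is misclassified. ∎

**5.2 Arbitrary trees:** In this example, most points are separated from their nearest neighbors. We show that a labeling with small imputation error on the pool can fail only in this way.

Let $g:V\to\{\pm1\}$ be any relabeling of the pool, and let $h_g$ be its 1NN classifier. A pool point is a *conflict* if $g$ mislabels it, or if it is a target point whose nearest other pool point has a different value of $g$. The second condition can be checked without label queries.

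**Theorem 5.2.** *Let $1\le m\le N$ and $\lambda=3+\ln(N/m)$. With probability at least $1-e^{-2m}$, every relabeling with at most $m$ conflicts satisfies*

$$\varepsilon_{\mathrm T}(h_g)\le36\,\frac mn\cdot\frac{\lambda^2}{\ln\lambda}.$$

*The rate is sharp. For arbitrarily small $u>0$, with $m=\lceil un\rceil$ and no source data, there are metric spaces and distributions in which, with probability tending to 1 as $n\to\infty$, some relabeling with $m$ conflicts has error at least $m\lambda^2/(Cn\ln\lambda)$.*

The proof is in **Appendix 7**. The failure probabilities are summable, so the bound holds simultaneously for all $m\ge m_0$ with probability at least $1-e^{-m_0}$.

## 6 Discussion and Conclusion

The choice of linkage determines whether an imputation guarantee carries over to the induced 1NN classifier. With single linkage it does, at the optimal rate, in every metric space and with any source data. With complete, average or Ward linkage it can fail entirely. For arbitrary trees, counting separated nearest neighbors restores a bound, at the sharp cost of a factor $\lambda^2/\ln\lambda$.

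Theorem 4.1 does not say that single linkage produces small, pure prunings more often than other methods. Two questions also remain open. Our counterexample is high-dimensional, and we have not determined what happens for the other linkages in fixed dimension. We also do not know whether Theorem 4.1 extends to the robust single linkage of [8], whose dissimilarities depend on the sample.

## 7 Appendix

**7.1 The upper bound in Theorem 5.2:** We use a ghost sample, as in the classical VC argument, and show that misclassified ghosts can be identified from a short description. Put

$$q=\lceil2m\lambda/\ln\lambda\rceil,\qquad\gamma=12q\lambda/n\le36m\lambda^2/(n\ln\lambda).$$

We may assume $\gamma\le1$, so that $m\le q\le n$. Let $\mathcal B$ be the event that some $g$ with at most $m$ conflicts has error above $\gamma$. On $\mathcal B$, fix the first such $g$ in a fixed enumeration.

Draw independent ghosts $(X'_1,Y'_1),\dots,(X'_q,Y'_q)$ from $\mathcal D_{\mathrm T}$, and let

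$$O_j=\{x:\rho(x,X'_j)<\rho(X'_j,V)\}.$$

Let $\mathcal H$ be the event that $\bigcup_jO_j$ has target mass above $\gamma/2$. Let $\mathcal G$ be the event that $\mathcal B$ holds, that $h_g$ misclassifies every ghost, and that $X'_j\notin\bigcup_{i<j}O_i$ for every $j$.

On $\mathcal B$, as long as the earlier balls have total mass at most $\gamma/2$, the next ghost is misclassified and avoids them with conditional probability at least $\gamma/2$. Therefore

$$\Pr(\mathcal B)\,(\gamma/2)^q\le\Pr(\mathcal H)+\Pr(\mathcal G).\tag{7}$$

To bound $\Pr(\mathcal H)$, treat the ghosts as known and the target sample as hidden. The probes $(\{X'_j\},\infty)$ sweep all the $O_j$ within $q$ layers. Lemma 4.1 with $\theta=1/2$ gives $\Pr(\mathcal H)\le e^{q-3q\lambda}$.

To bound $\Pr(\mathcal G)$, shuffle the $n+q$ labeled target and ghost points. Given the shuffled list, the set of ghost positions is uniform over $\binom{n+q}q\ge(n/q)^q$ possibilities. We show how to decode this set on $\mathcal G$.

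The decoder is told which points $g$ mislabels, for which there are at most $(2eN/m)^m$ choices. This determines $g$, extended to the ghosts by their true labels. The decoder starts with all $N+q$ points, unmarked. It repeatedly takes the first remaining unmarked non-source point $x$ whose true label differs from the value of $g$ at its nearest remaining neighbor. It then reads one of three symbols:

1. The point $x$ is a ghost, and is deleted.
2. Its neighbor is a ghost, and is deleted.
3. Neither is a ghost, and $x$ is marked.

Such an $x$ exists while any ghost remains. Indeed, the ball $O_j$ of the earliest remaining ghost contains no later ghost. The nearest remaining neighbor of that ghost is thus its nearest pool point, which misclassifies it, and ghosts are never marked.

In the third case $x$ is a conflict, so this case occurs at most $m$ times. A word of $q+m$ symbols therefore identifies all the ghosts, and

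$$\Pr(\mathcal G)\le(2eN/m)^m\,3^{q+m}(q/n)^q\le e^{m\lambda}(3q/n)^q.$$

Substituting in (7) and using $2/\gamma\le e^\lambda$, we obtain

$$\Pr(\mathcal B)\le e^{q-2q\lambda}+e^{m\lambda}(2\lambda)^{-q}\le2e^{-m\lambda}\le e^{-2m}.\qquad∎$$

**7.2 The lower bound in Theorem 5.2:** Fix a large integer $j$, and put

$$\nu=j\ln j,\qquad K=\lceil je^\nu/\nu\rceil,\qquad u=e^{-3\nu}.$$

The space has $\lfloor n/(1+K\nu)\rfloor$ groups. Each has a hub of mass $1/n$ and $K$ satellites of mass $\nu/n$. Any leftover mass goes to one extra satellite in a group of its own. All labels are $+1$.

Within a group, satellites are at distance 1 from the hub and 2 from each other. Between groups, two satellites are at distance 3, and all other pairs are at distance 4. This is a metric.

Call a group *special* if its hub is sampled exactly once, exactly $j$ of its satellites are unsampled, and the other satellites are each sampled at least twice. As $n\to\infty$, the counts in any two full groups converge to independent Poisson variables. By Chebyshev's inequality, the fraction of special groups converges in probability to

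$$e^{-1}\binom Kje^{-\nu j}\big(1-(1+\nu)e^{-\nu}\big)^{K-j}\ge(C\nu)^{-j}.$$

Both $(C\nu)^j$ and $1+K\nu$ are $e^{(1+o(1))\nu}$ as $j\to\infty$. So for large fixed $j$, with probability tending to 1, there are at least $m=\lceil un\rceil$ special groups.

Let $g$ be $-1$ at the hubs of $m$ special groups and $+1$ elsewhere. No pool point has one of these hubs as its nearest neighbor. Within the hub's group, every sampled satellite has a duplicate. From outside the group, its sampled satellites are closer than its hub. Hence $g$ has exactly $m$ conflicts.

Each of these groups has $j$ unsampled satellites, all of which $h_g$ misclassifies. Since $\lambda\le3+3\nu$,

$$\varepsilon_{\mathrm T}(h_g)\ge\frac mn\,j\nu\ge\frac mn\cdot\frac{\nu^2}{\ln\nu}\ge\frac mn\cdot\frac{\lambda^2}{C\ln\lambda}.\qquad∎$$
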